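# A linear-time algorithm for the orbit problem over groups of bounded polycyclic length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orbit problem asks whether a permutation group, given by generators, maps one string to another by permuting positions. Lin and Zhou solved it in linear time for cyclic groups and asked for further classes with this property. We show that, for every fixed $d$, it can be solved in deterministic linear time for all groups that have a subnormal series with at most $d$ cyclic factors. The cyclic groups are the case $d=1$. The result covers all metacyclic groups, and all nilpotent groups of bounded class with boundedly many generators. The group may be intransitive and may be given by any list $S$ of generators. On strings of length $n$ the algorithm takes time $O(n|S|)$ on a word RAM, with a constant depending on $d$. It also computes a canonical representative of the orbit and its stabiliser.

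**Keywords:** symmetry reduction · orbits · canonical forms · polycyclic groups

## 1 Introduction

A model checker that exploits symmetry stores only one configuration from each class of equivalent ones. The configurations of a system with $n$ processes are strings in $\Gamma^n$, and a group $G$ of symmetries permutes their positions. The checker must therefore repeatedly solve the *orbit problem*: given generators of $G$ and $v,w\in\Gamma^n$, decide whether $w\in Gv$. It is better still to compute a *canonical form* of $v$, i.e., a member of $Gv$ that depends only on the orbit. A single lookup then tells whether the orbit has been visited.

> **Example 1.** Let $p\equiv1\pmod 4$ be prime. Index the processes by $\mathbb F_p$, and connect two of them when their difference is a nonzero square. The maps $a\mapsto\alpha a+\beta$, with $\alpha$ a nonzero square, are symmetries of this network. They form a metacyclic group of order $p(p-1)/2$, whose cyclic subgroups have order at most $p$. Running a linear-time algorithm for cyclic groups on each coset of such a subgroup takes at least quadratic time.

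The orbit problem is at least as hard as graph isomorphism [9]. It is solvable in quasipolynomial time in general [2]. For solvable groups, both the orbit problem and canonical forms are in polynomial time [3,17]. Special methods are known for symmetric groups and for certain products [8,10]. The lexicographically least member of an orbit is not a tractable choice of canonical form, since finding it is NP-hard even for a single generator [21].

The closest earlier work is that of Lin and Zhou [16]. They decide the orbit problem over cyclic groups in linear time, using string matching on each cycle and then solving a system of congruences. They ask which other classes admit linear-time algorithms. A few extensions are immediate. A dihedral group needs two calls to their algorithm, and the translations of a single torus can be handled by two-dimensional pattern matching [4]. We know of no earlier linear-time algorithm for all groups generated by two commuting permutations, or for all metacyclic groups.

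**Contributions.** The *polycyclic length* of a finite solvable group is the least number of factors in a subnormal series with cyclic factors. For every fixed $d$, we compute canonical forms and stabilisers in linear time over all permutation groups of polycyclic length at most $d$ (Theorem 1). The series need not be supplied. The bound is also linear when bit operations are counted (Theorem 2). The constants grow rapidly with $d$, and we make no attempt to optimise them.

The algorithm climbs a tower of block systems and replaces the string on each block by a short description of a coset. Block recursion and labelling cosets come from Luks [17] and Babai and Luks [3]. Naming objects level by level comes from tree isomorphism [1], and the descent through affine actions is standard for solvable groups [15]. We also break symmetry by taking centroids, as in congruence testing (e.g. [13]). Three further steps make the running time linear:

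1. The bottom blocks are handled by a Radon transform modulo 2.
2. Higher blocks are handled in sublinear time, by extracting one equivariant coefficient of an interpolating polynomial instead of trying all permutations of the sub-blocks.
3. The orbits on positions are combined by divide and conquer, which takes the place of the system of congruences in [16].

**Organisation.** Section 2 collects the background. Section 3 states the main theorem and reduces it to two propositions about transitive groups. The first is proved in Section 4, and the second in Sections 5 and 6. Section 7 lists open questions. Two auxiliary proofs are in the appendices.

## 2 Preliminaries

**General Notations.** We write $[n]=\{1,\dots,n\}$. Groups act on the left, and $(gv)(i)=v(g^{-1}i)$. The set of left cosets of $H$ in $K$ is $K/H$, and $K'$ is the derived subgroup. *Bounded* means bounded in terms of $d$, and all implied constants may depend on $d$.

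**Complexity Analysis.** All algorithms are deterministic and run on a RAM with $\Theta(\log n)$-bit words. Permutations are arrays, and a letter occupies $O(1)$ words. Radix sort lets us assume that $\Gamma\subseteq[n]$. Strings over $[m]$ of total length $N$ can be sorted in time $O(N+m)$ [1]. The *rank* of an object in a list is its position among the distinct objects in sorted order.

**Number Theory.** We use quasilinear-time interpolation, gcds and simultaneous remaindering [11], together with the following known facts. Here $\tilde O$ hides powers of $\log p$.

**Proposition 1.** *Let $F$ be a field of bounded degree over $\mathbb F_p$.*

*(a) Polynomials of bounded degree over $F$ can be factored in time $\tilde O(\sqrt p)$.*

*(b) Given a prime $\ell$ dividing $|F^\times|$, a generator of the Sylow $\ell$-subgroup of $F^\times$ can be found in time $\tilde O(\sqrt p)$. Discrete logarithms in this subgroup take time $\tilde O(\sqrt\ell)$.*

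*(c) Two sequences of length $N$ can be convolved modulo $2$ in time $O(N)$.*

*Proof.* For (a) see [5,22], and for (c) see [7, Lemma 2.2]. For (b), a bounded search among small combinations of basis vectors gives $\theta$ with $F=\mathbb F_p(\theta)$. Perel'muter and Shparlinski [18] proved that $\sum_{a\in I}\chi(\theta+a)=O(\sqrt p\log p)$ for every nontrivial multiplicative character $\chi$ and every interval $I\subseteq[0,p)$. So, unless $p$ is bounded, one of the first $O(\sqrt p\log p)$ elements $\theta+a$ is not an $\ell$th power. A suitable power of it is the required generator. Logarithms are computed by the Pohlig–Hellman method [19] with baby steps and giant steps. ∎

**Groups.** A *pc sequence* of $G$ is a list $g_1,\dots,g_d$ such that the groups $G_i=\langle g_1,\dots,g_i\rangle$ satisfy $G_{i-1}\trianglelefteq G_i$ and $G_d=G$. Every subgroup and quotient of $G$ then also has a pc sequence of length $d$. In particular, it is $d$-generated and has derived length at most $d$. For standard facts on solvable groups see [20].

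We use the orbit–stabiliser algorithm of [15] in the following form.

> **(OS)** Let $G$ act on a set containing $x$. Let $r_i\ge1$ be least with $g_i^{r_i}x\in G_{i-1}x$, and choose $u_i\in G_{i-1}$ such that $s_i=u_ig_i^{r_i}$ fixes $x$. Then the points $g_i^{e_i}\cdots g_1^{e_1}x$ with $0\le e_k<r_k$ list $G_ix$ without repetition, and $s_1,\dots,s_i$ is a pc sequence of $\operatorname{Stab}_{G_i}(x)$.

**Lemma 1.** *Let $G$ have polycyclic length at most $d$.*

*(a) $G$ has at most $s^{2d}$ subgroups of index at most $s$.*

*(b) If $G$ is a transitive permutation group of degree $b$, then $|G|\le b^{d+d^2}$.*

*Proof.* (a) Let $M$ be such a subgroup and put $M_i=M\cap G_i$. Then $M_i=\langle M_{i-1},g_i^ru\rangle$ for some $1\le r\le s$ and $u\in G_{i-1}$. There are at most $s$ choices for the coset $uM_{i-1}$.

(b) The orbits of a normal $p$-subgroup have a common length $p^a$ dividing $b$, so its exponent divides $b$. Hence the Fitting subgroup $N$ has exponent dividing $b$, and $|N|\le b^d$. Since $N$ is $d$-generated and contains its centraliser, $|G|\le|N|\,|\operatorname{Aut}N|\le|N|^{1+d}$. ∎

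**Permutation Groups.** When we work inside a transitive group of degree $b$, the notation $\tilde O$ hides powers of $\log b$, rather than of $\log n$. The *normal form* of an element is its expression $g_d^{e_d}\cdots g_1^{e_1}$ with $0\le e_i<|G_i:G_{i-1}|$. The next lemma is proved in Appendix A.

**Lemma 2.** *A transitive group of degree $b$, given by a pc sequence of bounded length, can be preprocessed in time $O(b)$ so that the following hold. Its order is known in factored form. An element in normal form can be applied to a point in time $O(1)$. The normal form of any element can be found in time $\tilde O(1)$ from its values at $\tilde O(1)$ prescribed points.*

We call such a group *prepared*. Products, inverses and powers in it take time $\tilde O(1)$. The standard algorithms for polycyclic groups [12, Ch. 8] use a number of such operations that is polynomial in the logarithm of the group order. We store a subgroup by its unique reduced induced pc sequence, and a coset by its subgroup and its reduced representative. The following then take time $\tilde O(1)$:

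- generating subgroups, and computing orders, membership, normal closures and commutator subgroups;
- computing images, preimages and kernels for a homomorphism given on generators, whose target is prepared or is an explicit product of cyclic groups, of order $b^{O(1)}$;
- computing $H\cap N$ and factoring an element of $NH$, when $H$ normalises $N$.

The last two items follow from the first. One works in a direct product, with the graph of the homomorphism or with the subgroup $\{(uh,h):u\in N,\ h\in H\}$.

**Canonisation.** To *canonise* $x$ under $K$ is to compute a coset $hA$ such that $x^*=h^{-1}x$ depends only on the orbit $Kx$ and $A=\operatorname{Stab}_K(x^*)$. Thus $hA=\{k:kx^*=x\}$, and the point $gx$ yields $ghA$.

A *splitter* for $K$ assigns to each point $x$ not fixed by $K$ a left coset $\sigma(x)$ of a proper subgroup, in such a way that $\sigma(gx)=g\sigma(x)$. Its auxiliary choices may depend on the orbit of $x$. We may also first apply an equivariant map, provided that the image of $x$ is not fixed.

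**Lemma 3.** *Given splitters for all subgroups of $K$, a point can be canonised under $K$ with at most $\log_2|K|$ calls to them.*

*Proof.* Start with $L=K$. While $L$ does not fix $x$, compute $\sigma(x)=hA$ and replace $(x,L)$ by $(h^{-1}x,A)$. By equivariance, $A$ and the orbit $Ah^{-1}x$ depend only on $Lx$, and $\operatorname{Stab}_L(h^{-1}x)\le A$. So the final point is canonical and the final group is its stabiliser. ∎

## 3 Reducing to transitive groups

Our main result is the following.

**Theorem 1.** *Fix $d$. Given a nonempty list $S$ of permutations of $[n]$ that generate a group $G$ of polycyclic length at most $d$, and given $v\in\Gamma^n$, one can compute in deterministic time $O(n|S|)$:*

1. *a string $v^*\in Gv$ that depends only on $S$ and $Gv$;*
2. *an element $h_v\in G$ with $h_vv^*=v$;*
3. *boundedly many generators of $\operatorname{Stab}_G(v^*)$, and the number $|Gv|$.*

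*In particular, the orbit problem over these groups is solvable in linear time.*

Indeed, $w\in Gv$ iff $v^*=w^*$. In that case the solutions of $gv=w$ form the set $h_w\operatorname{Stab}_G(v^*)h_v^{-1}$.

Call an action *$s$-smooth* if every prime dividing the order of the induced permutation group is at most $s$. This property passes to subgroups, invariant subsets, equivariant images and products of actions. In this section we derive Theorem 1 from two propositions. In both, $J$ is a prepared group of degree $b$ with $J'$ nilpotent.

**Proposition 2.** *Let $H,L\le K\le J$, and suppose that $K$ acts $s$-smoothly on $K/H$. A point of $K/H$ can be canonised under $L$ in time $\tilde O(\sqrt s)$.*

**Proposition 3.** *A string in $[b]^b$ can be canonised under $J$ in time $O(b)$.*

We first prove Theorem 1 when $S$ is a pc sequence of bounded length. The next lemma, which Appendix B deduces from that special case, then gives the general statement.

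**Lemma 4.** *Under the hypotheses of Theorem 1, a pc sequence of $G$ of length at most $d^2$ can be found in time $O(n|S|)$.*

Until Section 7, we write $d$ for the length of the pc sequence at hand.

**Lemma 5.** *It suffices to treat the case where $G'$ is nilpotent.*

*Proof.* By Mal'cev's theorem [20, §15.1], an irreducible solvable subgroup of $GL_k(p)$ has an abelian normal subgroup whose index is bounded in terms of $k$. So there is a bounded $e$ such that the $e$th powers in $G$ induce commuting maps on every chief factor. If $H$ is generated by $e$th powers, then $H'$ centralises every chief factor of $G$ and is therefore nilpotent.

Put $e_i=e\cdot\big((e_1\cdots e_{i-1})^{2d}\big)!$ and
$$H_i=\langle g_1^{e_1},\dots,g_i^{e_i}\rangle,\qquad R_i=\{g_i^{a_i}\cdots g_1^{a_1}:0\le a_k<e_k\}.$$
Suppose that $G_{i-1}=R_{i-1}H_{i-1}$. Conjugation by $g_i$ permutes the subgroups of $G_{i-1}$ of index at most $e_1\cdots e_{i-1}$. By Lemma 1(a), $g_i^{e_i}$ therefore normalises $H_{i-1}$, and it follows that $G_i=R_iH_i$. So the $g_i^{e_i}$ form a pc sequence of $H=H_d$, and $G=RH$ for the bounded set $R=R_d$.

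Now $Gv=\bigcup_{r\in R}Hr^{-1}v$. Canonise each $r^{-1}v$ under $H$, and let $v^*$ be the least result. Adding the lengths of the distinct $H$-orbits gives $|Gv|$. Finally, $\operatorname{Stab}_G(v^*)$ is generated by $\operatorname{Stab}_H(v^*)$ and one element from each coset $Hr^{-1}$ that meets it. These elements are found by canonising the strings $r^{-1}v^*$ under $H$. ∎

The next lemma combines the constraints that come from different orbits on $[n]$. In it, $\tilde O$ hides powers of $\log n$. A *short word* is a product of boundedly many powers of the $h_i$.

**Lemma 6.** *Let $J_1,\dots,J_t$ be prepared groups with nilpotent derived subgroups and degrees $n_j$, where $\sum n_j\le n$. Let $h_1,\dots,h_d$ be a pc sequence of $L\le\prod J_j$, and let $y\in\prod J_j/A_j$. In time $\tilde O(\sum\sqrt{n_j})$ one can compute $|Ly|$, a short word taking $y$ to a canonical form $y^*$, and short words generating $\operatorname{Stab}_L(y^*)$. The exponents have $\tilde O(t)$ bits.*

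*Proof.* Put $L_i=\langle h_1,\dots,h_i\rangle$. Let $Q_i$ be the following task: find the number $r$ of $L_{i-1}$-orbits in $L_iy$, and an $e\in[0,r)$ such that $L_{i-1}h_i^ey$ depends only on $L_iy$.

An answer to $Q_i$ can be *completed* by boundedly many calls to $Q_1,\dots,Q_{i-1}$. First apply $Q_{i-1}$ to $h_i^ey$, and continue downwards. This gives a canonical form $y^*=h_1^{e_1}\cdots h_i^{e_i}y$ under $L_i$, and the numbers $r_1,\dots,r_i$ of (OS) for $y^*$. Then canonise each $h_k^{r_k}y^*$ under $L_{k-1}$ in the same way. The result is $y^*$ again, so we obtain the elements $s_k$ of (OS) as short words. These words depend only on $L_iy$. It thus suffices to solve $Q_i$.

If $t=1$, Proposition 2 gives $g\in L_i$ with $gy$ canonical, and the stabiliser $A$ of $gy$. Take $r=|L_i:L_{i-1}A|$, and find $e$ modulo $r$ from $g\in L_{i-1}h_i^e$.

If $t>1$, split the coordinates into halves, so that $y=(y',y'')$. Solve $Q_i$ for $y'$, with answer $(e',r')$, and complete it. Evaluate the resulting words in all $t$ coordinates. This gives $g\in L_{i-1}h_i^{e'}$ with $gy'$ canonical. It also gives a pc sequence $s_1,\dots,s_i$ such that $s_i\in L_{i-1}h_i^{r'}$ and
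$$S_k:=\langle s_1,\dots,s_k\rangle=\operatorname{Stab}_{L_k}(gy').$$
Solve $Q_i$ for $gy''$ with respect to this sequence, with answer $(e'',r'')$. Return $(e'+r'e'',\,r'r'')$.

To see that this is correct, note that $S_igy''=\{z:(gy',z)\in L_iy\}$ depends only on $L_iy$. Its $S_{i-1}$-orbits correspond bijectively to the $L_{i-1}$-orbits in $L_iy$ that project onto $L_{i-1}gy'$. Hence $r=r'r''$, and the selected orbit is $L_{i-1}s_i^{e''}gy=L_{i-1}h_i^{e'+r'e''}y$.

All exponents are at most $\prod|J_j|$, so they have $\tilde O(t)$ bits. A short word is evaluated in time $\tilde O(t)$ by reducing its exponents simultaneously modulo all $|J_j|$. The cost of $Q_i$ on a coordinate set $I$ with halves $I',I''$ therefore satisfies
$$T_i(I)\le T_i(I')+T_i(I'')+O\Big(\sum_{k<i}T_k(I')\Big)+\tilde O(|I|).$$
The recursion has depth $O(\log t)$. Induction on $i$ gives $T_i(I)=\tilde O(\sum_{j\in I}\sqrt{n_j})$. ∎

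> **Algorithm 1** (canonical form, given a pc sequence of $G$ with $G'$ nilpotent)
>
> 1. Find the orbits $\Omega_j$ of $G$ on $[n]$. Number each one by breadth-first search from its least point, and prepare the induced group $J_j$ on $[n_j]$.
> 2. Replace the letters of $v|_{\Omega_j}$ by their ranks within $\Omega_j$. Canonise this string by Proposition 3, obtaining a coset $y_j\in J_j/A_j$.
> 3. Call two indices equivalent if they have the same induced pc sequence and the same coset. Keep the first index of each class.
> 4. Apply Lemma 6 to the kept coordinates. Evaluate the resulting words on $[n]$, and apply the canonising word to $v$.

*Proof of Theorem 1.* By Lemmas 4 and 5, it remains to analyse Algorithm 1. The map $v\mapsto(y_j)_j$ is equivariant and is injective on $Gv$. The groups $A_j$ and the equivalence of Step 3 depend only on $Gv$. On this orbit, the kept coordinates determine all the others. So Step 4 yields a canonical form of $v$, its stabiliser and $|Gv|$.

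Steps 1–3 take time $O(n)$, using radix sort. The numbering in Step 1 makes the induced pc sequence depend only on a subgroup of index $n_j$, namely the stabiliser of the starting point. By Lemma 1, the orbits of length at most $s$ therefore fall into at most $s^c$ classes, for a bounded $c$. There are at most $n/s$ longer orbits. Taking $s=n^{1/(c+1)}$ shows that we keep $t=O(n^{1-\delta})$ indices, where $\delta=1/(c+1)$. Lemma 6 thus costs $\tilde O(\sqrt{tn})=o(n)$. Once the words have been evaluated in the kept groups $J_j$, the permutations of $[n]$ can be written down in time $O(n)$. ∎

The theorem extends to some nonsolvable groups.

**Corollary 1.** *Fix a polycyclic-by-finite group $\Pi$ and a finite generating set of it. For every action of $\Pi$ on $[n]$, given by the images of these generators, the output of Theorem 1 can be computed in time $O(n)$.*

*Proof.* Choose a polycyclic subgroup of finite index in $\Pi$. A pc sequence and a transversal for it are fixed words in the generators. Apply Theorem 1 to the image of this subgroup, and then use the last paragraph of the proof of Lemma 5. ∎

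## 4 Canonising a single coset

In this section and the next, all groups are subgroups of a prepared group of degree $b$ with nilpotent derived subgroup. We may assume that $s\le b$.

**Lemma 7.** *Let $H\le K$, and suppose that all primes dividing $|K:H|$ are at most $s$. In time $\tilde O(\sqrt s)$ one can find a chain $H=M_0<\dots<M_r=K$, with each group maximal in the next, and identify each $M_i/M_{i-1}$ with a finite field of bounded degree, so that:*

- *$M_i$ acts by maps $z\mapsto\alpha z+\beta$, including all translations, and $M_{i-1}$ is the stabiliser of $0$;*
- *the field is a prime field if all the multipliers $\alpha$ equal $1$;*
- *the identification can be evaluated in both directions in time $\tilde O(1)$.*

*Proof.* Start with $K$ followed by the lower central series of $K'$, and refine this series by taking $p$th powers. We get a normal series of $K$ whose factors are elementary abelian and centralised by $K'$.

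For a factor $N/\bar N$, put $A=H\bar N$. Then $U=N/(N\cap A)$ is a vector space of dimension at most $d$, on which $A$ acts by commuting matrices. If $U\ne0$, its characteristic is at most $s$. Lift a composition series of $U$ to $N\cap A=U_0<U_1<\dots$, and use the groups $AU_j$ as the part of the chain between $H\bar N$ and $HN$.

The coset space $AU_j/AU_{j-1}$ is identified with $U_j/U_{j-1}$. Here $U_j$ acts by translations and $A$ acts irreducibly by conjugation. An irreducible module of a commutative algebra is a one-dimensional space over a field. This gives the stated properties, including maximality.

A composition series is built by finding minimal submodules, as follows. Begin with $E=\mathbb F_p$. For each generator of $A$ in turn, factor its minimal polynomial over $E$ by Proposition 1(a). Restrict to the kernel of one irreducible factor, and adjoin the generator to $E$. At the end, any $E$-line is a minimal submodule. ∎

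**Lemma 8.** *Let $L$ act $s$-smoothly on a field $F$ of bounded degree and characteristic $p\le s$, by maps $z\mapsto\alpha(g)z+\beta(g)$ given on generators. This action has a splitter that is computable in time $\tilde O(\sqrt s)$.*

*Proof.* Let $C=\alpha(L)$. Project $F^\times$ onto the product of its Sylow subgroups for the primes dividing $|C|$, and take discrete logarithms there by Proposition 1(b). This gives a homomorphism $\lg:F^\times\to\mathbb Z/M\mathbb Z$ that is injective on $C$. We can therefore compute $L_1=\ker\alpha$, the subspace $W=\beta(L_1)$, and the kernel $L_2$ of the action.

Let $y\in F$ be a point that is not fixed. If $C=1$, canonise $y$ by reducing it modulo $W$. The stabiliser is $L_2$.

Otherwise choose $t\in L$ such that $\alpha(t)$ generates $C$, and move the origin to the fixed point of $t$. Then $L=L_1\langle t\rangle$. The subspace $W$ is a vector space over $E=\mathbb F_p(C)$, and $L$ acts on $F/W$ by the scalars $\alpha(g)$.

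If $y\in W$, return the set of elements taking $0$ to $y$. This is $uL_2\langle t\rangle$, where $u\in L_1$ and $\beta(u)=y$.

If $y\notin W$, let $\eta(y)\in E^\times$ be the first nonzero coordinate of $y+W$ in a fixed $E$-basis of $F/W$. Then $\lg\eta(gy)=\lg\alpha(g)+\lg\eta(y)$. Return the set of elements that take the least residue in the orbit of $\lg\eta(y)$ to $\lg\eta(y)$. This is a coset of $L_1\ne L$. ∎

*Proof of Proposition 2.* Take the chain of Lemma 7. If $L$ does not fix $gH$, there is a unique $i$ such that $L$ fixes $gM_i$ but not $gM_{i-1}$. Let $g_0$ be the reduced representative of $gM_i$. Both $i$ and $g_0$ depend only on the $L$-orbit of $gH$. Now $L$ acts on $M_i/M_{i-1}$ through $g_0^{-1}Lg_0$, and it does not fix $g_0^{-1}gM_{i-1}$. So Lemma 8 gives a splitter. The same holds for every subgroup of $L$, and Lemma 3 applies. ∎

## 5 Canonising a table of cosets

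Let $Z=K/K_0$. An *$s$-table* $f$ over $Z$ assigns to each $z\in Z$ an entry $f(z)=(c,gH)$. Here $c$ is a label of $\tilde O(1)$ words, $H\le K_0$, $gH\subseteq z$, and $K_0$ acts $s$-smoothly on $K_0/H$. The pair $(c,H)$ is the *type* of the entry, and it may vary with $z$.

The group $K$ acts on tables by $(kf)(kz)=(c,kgH)$. A table is fixed by $K$ iff all its entries have one and the same type, of the form $(c,K_0)$. We also allow $Z$ to be a disjoint union of coset spaces, and we always assume that $|Z|\le b$.

**Proposition 4.** *An $s$-table over $Z$ can be canonised under $K$ in time $\tilde O(|Z|\sqrt s)$.*

The main step is the primitive case.

**Lemma 9.** *If $K_0$ is maximal in $K$ and has index $q$, then the $s$-tables over $K/K_0$ have a splitter that is computable in time $\tilde O(q\sqrt s)$.*

*Proof.* By Lemma 7, identify $K/K_0$ with $\mathbb F_q$, of characteristic $p$. Let $\mu(k)$ be the multiplier of $k\in K$, and let $f$ be a table that is not fixed.

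**Case 1: $\mu$ is trivial.** Then $q=p$, the subgroup $K_0$ is normal, and some $t\in K$ acts as $a\mapsto a+1$. Put $m=\lfloor\log_2|K|\rfloor+1$, and consider the *windows*
$$w_a=(f(a),f(a+1),\dots,f(a+m)),\qquad a\in\mathbb F_p .$$
Canonise $t^{-a}w_a$ under $K_0$ one entry at a time, each under the stabiliser of the preceding entries. After conjugation by a power of $t$, each step is an instance of Proposition 2. In total time $\tilde O(p\sqrt s)$ we obtain $w_a=h_aw_a^*$, where $w_a^*$ depends only on $Kw_a$.

If the $w_a^*$ are not all equal, the positions $a$ with least $w_a^*$ form a proper nonempty subset of $\mathbb F_p$. Return its mean, which is a point of $K/K_0$ that depends equivariantly on $f$.

Suppose instead that they all equal $w^*$. Let $A_j$ be the stabiliser of the first $j$ entries of $w^*$. By the choice of $m$, we have $A_j=A_{j+1}$ for some $1\le j\le m$. So within $Kw^*$, the first $j$ entries of a window determine the next one. A table whose windows all lie in $Kw^*$ is therefore determined by any one of its windows.

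It follows that $f^*=h_a^{-1}f$ is independent of $a$ and depends only on $Kf$. Its stabiliser meets $K_0$ in $A_{m+1}$ and contains $h_0^{-1}h_1\notin K_0$. Thus the coset $h_0\langle A_{m+1},h_0^{-1}h_1\rangle$ canonises $f$, and we return it.

**Case 2: $\mu$ is nontrivial.** Then $K'$ induces the full translation group of $\mathbb F_q$, and so does its Sylow $p$-subgroup $P$. Since $K'$ is nilpotent, $P\trianglelefteq K$, and we have $K=PK_0$.

We will either finish directly or turn $f$ equivariantly into a function $\varphi:\mathbb F_q\to F$ that is not fixed. Here $F\supseteq\mathbb F_q$ is a field of bounded degree, and the action has the form
$$(k\varphi)(ka)=\lambda(k)\varphi(a)+\kappa(k,a)\tag{$*$}$$
for a homomorphism $\lambda:K\to F^\times$.

If the entries of $f$ have different types, let $\varphi$ be the indicator function of the positions of least type. Take $F=\mathbb F_q$, $\lambda=1$ and $\kappa=0$.

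Otherwise all entries have one type $(c,H)$, with $H\ne K_0$. Use Lemma 7 to enlarge $H$ to a maximal subgroup of $K_0$, and enlarge every coset in the table accordingly. The table is still not fixed. Identify $K_0/H$ with a field $\mathbb F_r$. There are two possibilities.

- *$p$ does not divide $r$.* The index $|H(P\cap K_0):H|$ is a power of $p$ dividing $r$, so $P\cap K_0\le H$. Hence $K/HP\cong K_0/H=\mathbb F_r$, and $K$ acts affinely on this field. Map each entry $gH$ to $gHP$, and return the mean of these $q$ points. The mean exists because $q$ is invertible in $\mathbb F_r$.
- *$p$ divides $r$.* The multiplier $\lambda:K_0\to\mathbb F_r^\times$ is trivial on the $p$-group $P\cap K_0$. It therefore extends to $K$ with $P$ in its kernel. Choose $t_a\in P$ with $t_a0=a$, and let $\varphi(a)\in\mathbb F_r$ be the coset in $t_a^{-1}f(a)$. The element $t_{ka}^{-1}kt_a\in K_0$ is congruent to $k$ modulo $P$, so $(*)$ holds. Let $F$ be a compositum of $\mathbb F_q$ and $\mathbb F_r$, constructed by Proposition 1(a).

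It remains to split $\varphi$. Regard functions on $\mathbb F_q$ as polynomials of degree less than $q$. By $(*)$,
$$k\varphi_1-k\varphi_2=\lambda(k)\,(\varphi_1-\varphi_2)\circ k^{-1}.\tag{$**$}$$
Since $k^{-1}$ is an affine substitution, $K$ preserves the degrees of differences.

Let $j\ge0$ be the largest degree of $g\varphi-\varphi$ over the generators $g$ of $K$. By induction on word length, $j$ is the largest degree of a difference of two members of $K\varphi$. So $j$ depends only on the orbit. Write $[\psi]$ for the coefficient of degree $j$ in $\psi$, and define
$$k\cdot y=\lambda(k)\mu(k)^{-j}\,(y-[\varphi])+[k\varphi]\qquad(y\in F).$$
By $(**)$, this formula is unchanged if $\varphi$ is replaced by another member of its orbit. It follows that it defines an action of $K$ on $F$, and that $\psi\mapsto[\psi]$ is equivariant on $K\varphi$. By the choice of $j$, the point $[\varphi]$ is not fixed.

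This action is $\max(s,q)$-smooth. Its values on the generators are found by boundedly many interpolations, in time $\tilde O(q)$. Applying Lemma 8 to $[\varphi]$ completes the proof. ∎

*Proof of Proposition 4.* We first give a splitter for $K$ when $Z=K/K_0$. Take a chain $K_0<K_1<\dots<K$ from Lemma 7, and put $q=|K_1:K_0|$. For each coset $tK_1$, let $f_t$ be the restriction of $t^{-1}f$ to $K_1/K_0$. Define a table $f'$ over $K/K_1$ as follows.

- If $K_1$ fixes $f_t$, put $f'(tK_1)=(c,tK_1)$, where $c$ is the common label of $f_t$.
- Otherwise Lemma 9 gives a coset $hA$ with $A<K_1$. Put $f'(tK_1)=(0,thA)$.

This does not depend on the choice of $t$. The map $f\mapsto f'$ is equivariant, and $f'$ is fixed only if $f$ is.

The kernel of the action of $K_1$ on $K_1/K_0$ acts $s$-smoothly on the entries. So $K_1$ acts $\max(s,q)$-smoothly on the orbit of $f_t$, and hence on its image $K_1/A$. Thus $f'$ is a $\max(s,q)$-table with $|Z|/q$ entries, computed in time $\tilde O(|Z|\sqrt s)$.

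Since $(|Z|/q)\sqrt{\max(s,q)}\le|Z|\sqrt s$, the same bound holds at each of the $O(\log|Z|)$ steps of the chain. At the top, a single entry remains, and it is not fixed. Its coset is the value of the splitter.

Now let $Z$ be arbitrary, and let $L\le K$ be a subgroup that does not fix $f$. Using (OS), find the first $L$-orbit in $Z$ on which $f$ is not fixed by $L$. Let $z_0$ be its first point and put $L_0=\operatorname{Stab}_L(z_0)$. For each point $tz_0$ with $t\in L$, canonise the entry $t^{-1}f(tz_0)$ under $L_0$. After conjugation by a representative of $z_0$, this is an instance of Proposition 2.

If the result is the canonical entry $e$ with coset $hA$, assign $(e,thA)$ to $tL_0$. This encodes $f$ on $Lz_0$, injectively and $L$-equivariantly, as an $s$-table over $L/L_0$. The splitter above applies to this table, and Lemma 3 finishes the proof. ∎

## 6 Canonising strings in linear time

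The input to the bottom level of the block tower has not yet been compressed, so we cannot afford any logarithmic factor there.

**Lemma 10.** *Proposition 3 holds when $J$ is primitive.*

*Proof.* By Lemma 7, the positions form a field $\mathbb F_q$ with $q=b=p^k$ and $k\le d$. The group $J$ acts by maps $a\mapsto\alpha a+\beta$, including all translations. Applying the translations by a basis gives coordinates to all positions in time $O(q)$. By Proposition 1(b), we can find a primitive element $\gamma$ and tabulate its powers within the same time. If $p=2$, then $q$ is bounded and we use exhaustive search. So assume that $p$ is odd.

A *direction* is a class of $p$ parallel hyperplanes $\{a:\operatorname{Tr}(\xi a)=c\}$, where $\xi\ne0$ is fixed and $c$ ranges over $\mathbb F_p$. The hyperplanes of one direction form an affine line over $\mathbb F_p$. For $X\subseteq\mathbb F_q$, let $R(\xi,c)$ be the parity of the number of points of $X$ on the hyperplane $\operatorname{Tr}(\xi a)=c$. Then
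$$R(\gamma^i,1)=\sum_j[\gamma^j\in X]\,[\operatorname{Tr}(\gamma^{i+j})=1]\pmod 2 ,$$
where the brackets denote truth values. Proposition 1(c) gives all these numbers in time $O(q)$. We have $R(\xi,c)=R(\xi/c,1)$ for $c\ne0$, and $R(\xi,0)$ then follows from $|X|$. So the parities of all hyperplanes are found in time $O(q)$.

Call a direction *active* for $X$ if its $p$ parities are not all equal. We claim that
$$X+u=X\iff\operatorname{Tr}(\xi u)=0\text{ for every active direction }\xi.\tag{1}$$
If $\operatorname{Tr}(\xi u)\ne0$, then $u$ permutes the hyperplanes of this direction cyclically. This proves the forward implication. Conversely, the condition implies that $X$ and $X+u$ have the same parity on every hyperplane. Their indicator functions then have the same Fourier transform over $\mathbb F_2(\zeta)$, where $\zeta$ is a primitive $p$th root of unity. That transform is invertible because $q$ is odd.

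Start with $W=\mathbb F_q$. While some translation in $W$ moves $v$, do the following. Take the least letter whose set $X_i$ of positions is not $W$-invariant, and compute its parities. Use (1) to replace $W$ by the stabiliser of $X_i$ in $W$. There are at most $k$ rounds. Each takes time $O(q)$, since invariance can be tested on a basis of $W$.

For each direction that is active for some $X_i$, take the least such $i$ and select the mean of the hyperplanes of odd parity. The resulting family $\mathcal H$ of hyperplanes depends equivariantly on $v$. By (1), $\mathcal H$ and $v$ are fixed by the same translations.

The stabiliser of a direction permutes its $p$ hyperplanes transitively. So $\mathcal H$ is a $p$-table over the set of directions, with a special label where no hyperplane is selected. The subgroups and cosets involved are given by explicit affine maps, which Lemma 2 converts to normal form. By Proposition 4, we can canonise $\mathcal H$ in time $\tilde O(q/\sqrt p)$. This is $O(q)$ because $\log q=O(\log p)$.

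Let $hA$ be the resulting coset. It remains to canonise $h^{-1}v$ under $A$, whose translations all fix this string. Let $m$ be the order of the group of multipliers of $A$. If $m=1$ we are done. Otherwise choose $t\in A$ whose multiplier has order $m$. Then $t$ has one fixed point, and its other cycles have length $m$.

Write the letters along these cycles as the rows of an array with $m$ columns, so that $t$ rotates the columns. Replace each column by its rank. Then find the least rotation of the resulting word [6] and the least positive rotation that fixes it [14]. This takes time $O(q)$. ∎

**Example 2.** In Example 1 the hyperplanes are single points. Let $p=13$, and let $v$ be a binary string whose smaller letter occupies $\{1,2,5\}$. The mean of this set is $8/3=7$, so we translate the set to $\{7,8,11\}$. What remains is the cyclic group of the six square multipliers.

*Proof of Proposition 3.* Assume that $b>1$, and let $\ell$ be the largest prime dividing $|J|$.

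**Choosing the blocks.** We first find a normal $p$-subgroup $P\ne1$ with $p^d\ge\ell$. If such a prime $p$ divides $|J'|$, take the Sylow $p$-subgroup of $J'$. Otherwise $\ell>p^d$, and so $\ell\nmid|GL_d(p)|$, for every prime $p$ dividing $|J'|$. A Sylow $\ell$-subgroup $P$ of $J$ then acts trivially on the Frattini quotient of each Sylow subgroup of $J'$. By Burnside's theorem on coprime automorphisms, it centralises $J'$. Hence $P$ is characteristic in $P\times J'$ and normal in $J$. It is generated by the $\ell$-parts of the generators of $J$.

Fix a position $\omega$. Use Lemma 7 to build a maximal chain $\operatorname{Stab}_J(\omega)=M_0<\dots<M_r=J$ that passes through $M_0P$. Put $B_i=M_i\omega$ and $b_i=|B_i|$. Since $P\not\le M_0$, we have $b_1\ge p$. Each index in the chain is at most $\ell^d\le b_1^{d^2}$. Therefore
$$b_i\ge2^i\quad\text{and}\quad\log b_{i+1}=O(\log b_i)\qquad(i\ge1).\tag{2}$$

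Prepare the group $J_i$ induced by $M_i$ on $B_i$. For $i\ge1$, list $B_{i+1}$ as the concatenation of the images of the list of $B_i$ under a transversal. All of this takes time $O(\sum b_i)=O(b)$.

In this order, $v$ splits into $b/b_i$ *segments* of level $i$. They are the strings $(g^{-1}v)|_{B_i}$, where $g$ runs over a transversal of $M_i$ in $J$. The set $X_i=\{(gv)|_{B_i}:g\in J\}$ depends only on $Jv$, and each of its $J_i$-orbits contains a segment.

**Encoding the segments.** We construct injective $J_i$-equivariant maps $\varepsilon_i$, depending only on $Jv$. They send a member of $X_i$ to a pair consisting of a label in $[b/b_i]$ and a left coset in $J_i$. We evaluate $\varepsilon_i$ only on the segments.

The group $J_1$ is primitive. One radix sort replaces the letters of every segment of level 1 by their ranks within that segment. Lemma 10 then gives a coset $hA$ for each segment $y$. Put $\varepsilon_1(y)=(c,hA)$, where $c$ is the rank of $h^{-1}y$ among the canonical forms of all segments, written with their original letters. This takes time $O(b)$.

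To go up one level, let $K=J_{i+1}$. Let $K_0$ be the stabiliser of $B_i$ in $K$, and let $\rho:K_0\to J_i$ be restriction. For $y\in X_{i+1}$ define
$$f_y(tK_0)=(c,\;t\rho^{-1}(C)),\qquad\text{where }(c,C)=\varepsilon_i\big((t^{-1}y)|_{B_i}\big).$$
This is a well-defined $b_i$-table, and $y\mapsto f_y$ is injective and $K$-equivariant. Canonise $f_y$ by Proposition 4. Let $\varepsilon_{i+1}(y)$ consist of the rank of the canonical table among those of all segments, together with the resulting coset. The set of canonical tables depends only on $Jv$, and so do the ranks.

At the top level we have $\varepsilon_r(v)=(c,hA)$. Then $h^{-1}v$ is the unique member of $Jv$ with code $(c,A)$, and its stabiliser is $A$. So $hA$ canonises $v$.

**Summing up.** The tables used in passing from level $i$ to level $i+1$ have $b/b_i$ entries altogether. By Proposition 4 and (2), building, canonising and ranking them costs $(b/b_i)\sqrt{b_i}\,(1+\log b_i)^{O(1)}$. The total over all levels is
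$$b\sum_{i\ge1}\frac{(1+\log b_i)^{O(1)}}{\sqrt{b_i}}=O(b).\qquad∎$$

This completes the proof of Theorem 1. Like the result of [16], it remains true when bit operations are counted.

**Theorem 2.** *Under the hypotheses of Theorem 1, its output can be computed with $O(n|S|\log n)$ bit operations on a RAM with logarithmic cost. This is linear in the bit length of the arrays in $S$.*

*Proof.* Additions, comparisons, shifts, Boolean operations and memory accesses on words cost $O(\log n)$ each. For multiplication and division, cut each word into $O(1)$ digits of $\lceil\frac14\log_2n\rceil$ bits, and use the school methods. Their digit operations are read from tables with $O(n^{3/4})$ entries, which can be built with $o(n)$ bit operations. ∎

## 7 Future work

Bounding only the number of generators leaves the orbit problem as hard as graph isomorphism, already for two generators [16]. Removing the dependence on $d$ also looks difficult. A system of $N$ linear equations in $N$ unknowns over $\mathbb F_2$ is an orbit problem on $2N$ positions. Each equation is a pair of positions, and each unknown swaps the pairs of the equations in which it occurs. A bound of $O(n|S|)$ with an absolute constant would therefore solve such systems in time $O(N^2)$.

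Two questions remain. Can the running time be made $2^{O(d)}n|S|$? Does Theorem 1 hold for all solvable groups in which every subgroup is $d$-generated, with no bound on the derived length?

## Appendix A: Proof of Lemma 2

Let the group be $G$, with pc sequence $g_1,\dots,g_d$. Once the cycles of a permutation are stored in arrays, any power of it with an $O(\log b)$-bit exponent can be applied to a point in time $O(1)$. The same therefore holds for normal forms.

**A small base.** Fix a point $\omega$, and put $m=\lceil(d+d^2)\log_2b\rceil$. By Lemma 1(b), $m\ge\log_2|G|$. We claim that only the identity fixes every point of
$$\Delta=\{g_d^{e_d}\cdots g_1^{e_1}\omega:0\le e_i\le m\}.$$
For a set $X$ and $g\in G$, let $D_t$ be the pointwise stabiliser of $X\cup gX\cup\dots\cup g^tX$. If $D_t=D_{t+1}$, then $D_t\le gD_tg^{-1}$. So $g$ normalises $D_t$, and $D_t$ fixes $\langle g\rangle X$ pointwise. This happens for some $t\le m$. Applying this to $g_1,\dots,g_d$ in turn shows that $\Delta$ has the same pointwise stabiliser as $\langle g_d\rangle\cdots\langle g_1\rangle\omega=G\omega$. This proves the claim.

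**A stabiliser chain.** Start with $G$. While the current group has an orbit longer than $\sqrt b$, pass to the stabiliser of a point of that orbit, using (OS) with explicit permutations. Each step takes time $O(b)$, and by Lemma 1(b) there are boundedly many steps.

Then restrict the current group to the union of its orbits that meet $\Delta$. This set has size $\tilde O(\sqrt b)$, and the action on it is faithful. Stabilise the points of $\Delta$ one after another, in total time $\tilde O(\sqrt b)$. At every level, store the exponent vector that (OS) assigns to each point of the orbit.

Let $g_1^{(j)},\dots,g_d^{(j)}$ be the pc sequence at level $j$, and let $r_{ij}$ be the numbers given by (OS) there. The first $i$ terms generate the intersection of that level with $G_i$. Moreover,
$$g_i^{(j)}\equiv g_i^{\,r_{i0}\cdots r_{i,j-1}}\pmod{G_{i-1}},\qquad|G_i:G_{i-1}|=\prod_jr_{ij}.$$
This gives $|G|$, which we factor by trial division up to $b$.

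**Normal forms.** Suppose that we know the values of $g\in G_i$ at the $\tilde O(1)$ stabilised points. Sims's sifting procedure [12, Ch. 4] writes $g$, in time $\tilde O(1)$, as a product of $\tilde O(1)$ powers of elements $g_k^{(j)}$ with $k\le i$. The congruence above then gives the exponent $e_i$ with $g_i^{-e_i}g\in G_{i-1}$. Update the known values, and repeat with $i-1$. ∎

## Appendix B: Proof of Lemma 4

We add the members of $S$ one at a time. It thus suffices to turn $d^2+1$ generators of a subgroup $K\le G$ into a pc sequence of length at most $d^2$, in time $O(n)$.

**Normal closures.** Let $K=\langle X\rangle\le G$ have derived length at most $l$, and let $Y\le K$. Let $Y_k$ be generated by the conjugates of $Y$ by words in $X$ of length at most $k$. We claim that $Y_{ld^2}$ is normal in $K$.

We use induction on $l$, the case $l=0$ being trivial. Put $A=K^{(l-1)}$ and $k=(l-1)d^2$. By induction, $Y_kA$ is normal. So $Y_{k+1}=Y_kB$, where $B=Y_{k+1}\cap A$.

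The abelian group $A$ is $d$-generated. Hence the ring $R\subseteq\operatorname{End}A$ generated by $X$ is additively $d^2$-generated. For each prime $p$, the algebra $R/pR$ has dimension at most $d^2$, so it is spanned by the words of length less than $d^2$. These words therefore span $R$.

It follows that the normal closure $\bar B$ of $B$ lies in $Y_{k+d^2}$. The group $Y_k\bar B$ contains $Y_{k+1}$, so it is normal in $K$. It therefore equals $Y_{k+d^2}$, which proves the claim.

A derived subgroup is the normal closure of the commutators of the generators. So the claim gives, in time $O(n)$, a bounded generating set $X_i$ for each $K^{(i)}$. Listing these sets from the deepest upwards gives a pc sequence of bounded length. The same holds for every group $\langle T\rangle K^{(i+1)}$ with $T\subseteq X_i$. We find the orders of these groups in time $O(n)$ by applying the special case of Theorem 1 to a string with $n$ distinct letters.

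**Shortening the sequence.** Let $A=K^{(i)}/K^{(i+1)}$ have order $M$. For each $T=(T_1,\dots,T_d)\in X_i^d$, let $I_T$ be the index in $A$ of the subgroup generated by $T$. For every prime $p$, the space $A/A^p$ has dimension at most $d$, so some $I_T$ is prime to $p$.

Go through the tuples $T$ in turn, and let $M_T$ be the largest divisor of the unused part of $M$ that is prime to $I_T$. Then $M=\prod_TM_T$, with pairwise coprime factors. The $d$ elements
$$a_k=\prod_TT_k^{M/M_T}\qquad(1\le k\le d)$$
generate $A$, because their projections generate its direct factor of order $M_T$ for every $T$. Doing this for each of the at most $d$ derived factors gives the required pc sequence.

A permutation of $[n]$ has at most $\sqrt{2n}$ distinct cycle lengths. Hence $|K|\le n^{d\sqrt{2n}}$, and all the integers above have $O(\sqrt n\log n)$ bits. The arithmetic on them takes time $o(n)$. Each power of a permutation takes time $O(n)$, after its exponent has been reduced simultaneously modulo the distinct cycle lengths. ∎
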